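# Learning Closed Sets over Large Alphabets in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Introduction
2. Feasible Learnability of Closed Sets
3. Groups Generated by a Concept
4. Minimal Images of a Concept
5. Time-Complexity of Learning with One-Sided Error
6. Learning Functions
7. Finite Learnability
8. References

## Abstract

We study families of sets of strings that are closed under letter-by-letter rules. One algorithm learns every such family having a k-edge rule, from positive examples and with one-sided error. For each k, its running time is polynomial in both the length of the strings and the size of the rule tables. The main step shows that subpower membership can be decided in polynomial time even when the algebras are part of the input. We also give a necessary and sufficient condition for the finite learnability of functions.

## 1. Introduction

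[Natarajan, 1989] showed that a family of sets is feasibly learnable with one-sided error exactly when it has polynomial dimension and is closed under intersection. The learner outputs the least concept containing its examples. Polynomial-time learning requires a further hypothesis, namely that this concept can be computed efficiently. Our purpose is to remove that hypothesis for a broad class of families.

Informally, a rule combines several strings of length n into one, letter by letter, according to tables that may vary with the position. A concept is a set of strings closed under some given rules. Linear codes, subgroups of direct products and solution sets of 2-CNF formulas are examples. For a fixed alphabet and fixed tables, polynomial dimension is equivalent to the existence of an *edge rule* [Berman et al., 2010]. We prove that an edge rule also suffices for polynomial time, and that it does so uniformly. The alphabet and the tables are part of the input, and the exponent depends only on the arity of the edge rule.

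Families of this kind were studied by [Dalmau & Jeavons, 2003] and [Bulatov et al., 2007]. [Idziak et al., 2010] learn all those with an edge rule, using hypotheses outside the family. Deciding whether a string lies in the least concept is known as the subpower membership problem. It can be EXPTIME-complete [Kozik, 2008]. [Willard, 2007] asked whether it is in P for each fixed algebra with a Mal'cev term, and [Idziak et al., 2010] asked the same for edge terms. Affirmative answers are known for groups [Furst et al., 1980], nilpotent Mal'cev algebras of prime-power order [Mayr, 2012], residually small varieties [Bulatov et al., 2019], and several classes of 2-nilpotent algebras [Kompatscher, 2024; Fioravanti et al., 2026; Wynne, 2026].

With the tables held fixed, our Theorem 1 reduces to an affirmative answer to that question. The uniform statement is considerably stronger. An algorithm for fixed tables may have an exponent that grows arbitrarily with the alphabet, and so says nothing when the alphabet grows with n. By contrast, Theorem 1 applies to the intersection of any number of deterministic tree automata of any size, with one accepting state each, provided that some symbol acts as an edge rule in all of them.

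Section 2 defines the families and bounds their dimension. Section 3 contains the principal new tool: for arbitrary rules, we compute the group generated by a letterwise image of a concept in a product of solvable groups. Section 4 shows that suitable images of a concept are orbits of such groups. Section 5 combines these results into the algorithm, and Section 6 applies it to functions. Finally, Section 7 drops the rules and returns to the problem of finite learnability left open in [Natarajan, 1989].

## 2. Feasible Learnability of Closed Sets

Let A be an alphabet of q ≥ 2 letters.

**Defn:** A *rule* of arity r ≥ 1 is a map ω: (Aⁿ)ʳ → Aⁿ given by tables ωᵢ: Aʳ → A, so that

$$\omega(x^1,\dots,x^r)_i=\omega_i(x^1_i,\dots,x^r_i).$$

For a finite set Ω of rules, a *concept* is a subset of Aⁿ closed under every rule in Ω. The family F(Ω) of concepts is closed under intersection. Its *dimension* is log₂|F(Ω)|. The least concept containing S is denoted by M(S).

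**Defn:** For k ≥ 2, a *k-edge rule* is a rule t of arity k+1 such that

$$t(y,y,x,x,\dots,x)=x,\qquad t(y,x,y,x,\dots,x)=x,$$

and t(x,…,x,y,x,…,x) = x whenever the single y is in one of the places 4,…,k+1. We write d(x,y) = t(x,y,x,…,x).

For instance, yx⁻¹z is a 2-edge rule t(x,y,z) in any product of groups. More generally, 2-edge rules are Mal'cev operations with two arguments exchanged. Adding to Ω a composition of its rules does not change the family.

Until Section 7, S is a nonempty set of strings, R = M(S), and Rᵢ is the set of letters occurring at position i in R. The total size of the tables and of S is N. Except in Section 3, Ω contains a given k-edge rule t.

**Defn:** A *polynomial* is an operation composed from variables, constants in R, and rules. It acts letterwise and preserves R. Its table at position i is indicated by a subscript i.

**Defn:** A *recipe* is a list of unary polynomials. Each entry is the identity, a constant in S, a rule applied to earlier entries, or the composite of two earlier entries. An entry in which the variable does not occur names a string of R.

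The tables of a recipe at position i can be computed in polynomial time from the rule tables and the letters of S at that position alone. Hence a recipe constructed using some of the positions can be run on all of them. Our algorithms append to a single recipe, and to *find* a string or a polynomial will always mean to enter it there.

Put L = q!. For a unary letterwise map f, the power $f^L$ is idempotent. If f permutes a product of subsets of A, then $f^{L-1}$ inverts it there. By repeated squaring, these powers cost O(q log q) entries.

**Lemma 1:** Given positions i₁,…,iₛ and letters a₁,…,aₛ, we can list all vectors

$$(g_{i_1}(a_1),\dots,g_{i_s}(a_s)),\qquad g\text{ a unary polynomial},$$

and find a polynomial for each, in time $N^{O(s)}$. Likewise, we can find strings realising all restrictions of R to s given positions.

**Proof:** Start with the vectors of the identity and of the constants in S, and apply rules until nothing new appears. There are at most $q^s$ vectors, and a rule of arity r has at most $q^{sr}\le N^s$ lists of arguments. For the second statement, omit the identity. •

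**Defn:** A string b is *surrounded* by b¹,…,bᵏ ∈ R if bʲ agrees with b outside position j. In this situation we put u = b² and v = b¹. We write x̄ for the restriction of x to the positions 1,3,4,…,k, and C = {x̄ : x ∈ R}. Thus ū = b̄.

**Defn:** A *fork* is a pair of strings in R that agree outside position 1. A *congruence* is an equivalence relation on C preserved by the unary polynomials.

We also regard a congruence as a relation on R. Changing one argument at a time shows that all polynomials preserve it. The congruence generated by a set of pairs is connectivity in the graph on C whose edges are the images of those pairs under unary polynomials. By Lemma 1, this graph can be computed in time $N^{O(k)}$. Notice that unary polynomials take forks to forks.

**Lemma 2 (Fork Lemma):** Suppose that strings surrounding b have been found. Then the following can be done in time $N^{O(k)}$.

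(a) Given forks that generate a congruence relating u and v, we can find b. In particular, b ∈ R.

(b) Given a unary polynomial g, we can find a fork (g(v),w) such that w and d(g(u),g(v)) have the same restriction in C.

**Proof:** (a) We maintain a string x ∈ R that agrees with b outside position 1, with x̄ connected to ū in the graph above. Initially x = v. If x̄ = ū, then x = b. Otherwise, find a fork (y,y′) with ȳ = x̄ and with ȳ′ one step closer to ū. Put

$$g(z)=t(y,z,x,b^3,\dots,b^k),\qquad x'=g(y').$$

At a position j ∈ {3,…,k}, only the argument bʲ can differ from b. At any remaining position other than 1, the arguments have the form (a,a,bᵢ,…,bᵢ). Hence x′ agrees with b outside position 1.

Also g(ū) = ū, since at position 1 the arguments are (x₁,b₁,x₁,b₁,…,b₁). Unary polynomials do not increase distances in the graph. So x̄′ is closer to ū than x̄ was, and we repeat with x′.

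(b) Take

$$w=t(g(b^2),g(b^1),g(b^2),g(b^3),\dots,g(b^k)).$$

The edge identities show that w agrees with g(b), and hence with g(v), outside position 1. At position 1 it equals d(g(u),g(v)). At positions 3,…,k, both w and d(g(u),g(v)) agree with g(b). •

An arbitrary string b is reduced to the surrounded case by the following procedure, which we call the *sweep*. For i = 0,1,…,n and every T ⊆ {i+1,…,n} with |T| ≤ k−1, we seek a string of R agreeing with b on {1,…,i} ∪ T.

- If i = 0, we use Lemma 1.
- If i > 0 and |T| < k−1, we reuse the string for (i−1, T ∪ {i}).
- If i > 0 and |T| = k−1, we delete the positions outside {1,…,i} ∪ T, and renumber so that i becomes 1 and T becomes {2,…,k}. The strings of stage i−1 now surround b.

Deleting positions commutes with M. So if any string sought does not exist, b ∉ R. Otherwise the last stage yields b.

The next bound, and the idea of counting forks, are due to [Berman et al., 2010]. We include the proof because our tables vary with the position.

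**Proposition 1:** Let ℓ = (nq+1)ᵏ⁺¹. A strictly increasing chain of concepts has at most ℓ steps. Hence every concept is generated by at most ℓ strings, and the dimension is at most ℓ(n log₂q + 1).

**Proof:** Record the following items for a concept.

(a) The restrictions of its members to sets of at most k−1 positions.

(b) For each (i,T) with i > 0 and |T| = k−1, the restrictions to {i} ∪ T of the pairs of its members that agree on {1,…,i−1} ∪ T.

There are at most (nq+1)ᵏ⁻¹ + nᵏqᵏ⁺¹ ≤ ℓ possible items. Suppose R ⊆ R′ have the same record, and sweep b ∈ R′ against R. Stage 0 succeeds by (a). In each surrounded case, the pair (b¹,b) contributes an item to the record of R′. So R has a fork with the same restriction, and Lemma 2(a) applies. Thus R = R′.

The record therefore grows at every step of a chain. The remaining statements follow, as there are at most $(q^n+1)^\ell$ sets of ℓ or fewer strings. •

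## 3. Groups Generated by a Concept

We use the following standard facts about permutation groups given by generators [Furst et al., 1980; Luks, 1993; Seress, 2003]. In polynomial time one can

- compute the order, test solvability, and reduce a generating set to polynomial size;
- test membership, and express a member by a straight-line program in the generators;
- compute the intersection of two subgroups of a solvable group.

Also, a strictly monotone chain of subgroups of degree D has at most log₂D! steps.

**Lemma 3 (Hull Lemma):** Let Ω be any set of rules. Let K = K₁×…×Kₙ, where each Kᵢ is a solvable permutation group on at most q points. Let λ: Aⁿ → K be given by maps λᵢ: A → Kᵢ. In polynomial time, we can find a set X ⊆ R such that λ(X) and λ(R) generate the same group.

The proof follows the pattern of the linear closure used to compare weighted tree automata [Seidl, 1990]. In place of a linear span, it tracks the group of all letterwise maps that send X into the subgroup obtained so far.

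**Proof:** Fix for the moment a subgroup Γ ≤ K. The letterwise maps (Aⁿ)ʳ → K form a solvable group under pointwise multiplication, of degree at most $nq^{r+1}$. When r is at most the arity of a rule, this degree is at most N². For Y ⊆ (Aⁿ)ʳ, let

$$W(Y)=\{G:\ G\text{ letterwise},\ G(Y)\subseteq\Gamma\}.$$

For a single point, W consists of Γ on n of the direct factors, together with all the other factors. So W(Y) can be computed by intersections.

To *thin* Y, scan it and keep only the points that make W smaller. The result has polynomial size and the same W.

Given X ⊆ Aⁿ, put Y₁ = X and obtain $Y_{j+1}$ by thinning $Y_j\times X$. Then $W(Y_j)=W(X^j)$ by induction. Indeed, if G sends $Y_j\times X$ into Γ, then for each x ∈ X the map G(·,x) sends $Y_j$, and hence $X^j$, into Γ.

**Claim:** Suppose that for each rule ω, of arity r, every G ∈ W(X) sends ω(Yᵣ) into Γ. Then every G ∈ W(X) sends M(X) into Γ.

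**Proof:** Let H be the set of strings that all members of W(X) send into Γ. Then X ⊆ H. For G ∈ W(X) we have G∘ω ∈ W(Yᵣ) = W(Xʳ), so ω(Xʳ) ⊆ H.

Now enlarge the range of the arguments from X to H, one at a time. Suppose that, with the other arguments fixed, ω(…,x,…) ∈ H for all x ∈ X. For G ∈ W(X), the letterwise map z ↦ G(ω(…,z,…)) then belongs to W(X), and so sends H into Γ. Thus ω(…,z,…) ∈ H for all z ∈ H. It follows that H is a concept, and M(X) ⊆ H. •

This gives the following algorithm.

```
Hull_Algorithm A1
begin
  X := S;
  repeat
    Γ := the group generated by λ(X);
    while some string in some ω(Y_r) makes W(X) smaller
      add it to X;
  until λ(X) ⊆ Γ;
  output X;
end
```

The group Γ grows between passes, and W(X) shrinks within a pass. Hence there are polynomially many steps. At the end λ ∈ W(X), and the claim gives λ(R) ⊆ Γ. •

## 4. Minimal Images of a Concept

The next lemma supplies the groups to which Lemma 3 will be applied. It is a form of the structure theory of minimal sets in [Hobby & McKenzie, 1988], and the group in its proof is the twin group; see [Kearnes & Kiss, 1999]. We give a direct proof from the edge identities.

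**Lemma 4 (Minimal Image Lemma):** Let V = V₁×…×Vₙ with Vᵢ ⊆ A, and let U ⊆ V project onto every Vᵢ. Let 𝒪 be a set of letterwise operations on V that preserve U. Suppose that 𝒪 is closed under composition and contains the variables, the constants in U, and a k-edge rule t. Let ≡ be an equivalence on U preserved by 𝒪, and let u,v ∈ U. Suppose that for every unary f ∈ 𝒪,

(A) f is a permutation if and only if f(u) ≢ f(v);

(B) d(f(u),f(v)) ≡ f(v).

Define

$$m(x,y,z)=d(x,\cdot)^{L-1}\big(t(y,z,x,\dots,x)\big).$$

Then m(x,y,y) = x = m(y,y,x) on V. If |U| > 2, the maps $\tau_{z,x}=m(x,z,\cdot)$, for x,z ∈ U, are permutations and generate a group of prime-power order.

**Proof:** All operations below are in 𝒪. Since U projects onto each Vᵢ, a unary operation permutes U exactly when it permutes V. Its inverse is then one of its powers. Put p(x,y,z) = t(y,z,x,…,x), so that

$$p(x,y,y)=x,\qquad p(x,x,y)=d(x,y).$$

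**Claim 1:** A unary operation with two fixed points in U is a permutation. So is d(y,·), for every y ∈ U.

**Proof:** Let g be a permutation, and put u′ = g(u) and v′ = g(v). Condition (A) holds for this pair as well. By (B), d(u′,v′) ≡ v′, so d(u′,·) is a permutation.

Suppose f fixes u′ and another point y ∈ U, but is not a permutation. Then f(v′) ≡ u′. The operation x ↦ p(u′,f(x),x) fixes u′ and sends v′ into the class of v′. By (A) it is a permutation. But it also sends y to u′, a contradiction.

It remains to show that every y ∈ U is g(u) for some permutation g. For y ≠ u, put

$$g(x)=d(u,\cdot)^{-1}\big(p(u,x,y)\big).$$

This exchanges u and y. Its square fixes both, and so is a permutation by what we have just proved. Hence so is g. •

The identities for m now follow from its definition, first on U and then, letter by letter, on V. From here on, assume |U| > 2.

**Claim 2:** Whether ψ(·,c₁,…,cᵣ) is a permutation does not depend on the parameters c₁,…,cᵣ ∈ U.

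**Proof:** It suffices to treat one parameter. Suppose ψ(·,c) is a permutation and ψ(·,c′) is not. Replace ψ by its L-th iterate in the first argument. Then each ψ(·,y) is idempotent, and by Claim 1 it is either the identity or constant on U. Consequently

$$y\mapsto m(\psi(c,y),\psi(c',y),c')$$

takes only the values c and c′ on U, and fixes both. By Claim 1 it is a permutation, contradicting |U| > 2. •

Let Δ consist of the operations ψ(·,c₁,…,cᵣ) that become the identity for some choice of their parameters in U. By Claim 2 they are permutations. They are closed under composition, so Δ is a group. It contains each $\tau_{z,x}$, since $\tau_{z,z}$ is the identity. For j ≥ 1, define

$$\mu_j(x,z)=\tau_{z,x}^{\,j}(z).$$

**Claim 3:** Suppose Δ has an element π of prime order r. Then μⱼ(·,z) is a permutation when j ≡ 1 (mod r), and is not a permutation when r divides j.

**Proof:** By Claim 2, it suffices to prove this for one z ∈ U. Among the equivalences on U preserved by 𝒪, choose θ maximal such that π moves some θ-class. Choose another, β, minimal strictly above θ. Then π fixes each β-class. Choose z such that y = π(z) is not θ-related to z.

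Observe that an operation taking two distinct θ-classes into themselves is a permutation. Indeed, its L-th power has a fixed point in each, so Claim 1 applies.

We first show that a non-permutation f takes β-related pairs to θ-related pairs. Suppose that w β w′, but f(w) and f(w′) are not θ-related. Let ρ consist of the pairs (x,x′) such that

$$x\ \theta\ gf(w)\quad\text{and}\quad x'\ \theta\ gf(w')$$

for some unary g. This relation is preserved by 𝒪, lies within β, and strictly contains θ. Applying m to (x,x), (x,x′), (x′,x′) shows that it is symmetric. Applying m to (x,x′), (x′,x′), (x′,x″) shows that it is transitive. Thus ρ = β. Some gf therefore takes the distinct θ-classes of w and w′ into themselves. This makes f a permutation, a contradiction.

Next, let $\sigma=\tau_{z,y}^{-1}\pi$. It belongs to Δ and fixes z. The operation f(x) = m(z,x,σ(x)) becomes constant under a change of parameters, so it is not a permutation. Also f(z) = z. Hence, whenever w β z,

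$$m(z,w,\sigma(w))\ \theta\ z=m(z,w,w).$$

Applying $\tau_{w,z}^{-1}$ gives σ(w) θ w. Thus π and $\tau_{z,y}$ agree modulo θ on the β-class of z. By induction on j,

$$\mu_j(y,z)\ \theta\ \pi^j(z),\qquad\text{while}\qquad\mu_j(z,z)=z.$$

If j ≡ 1 (mod r), then μⱼ(·,z) takes the classes of y and z into themselves, and is a permutation. If r divides j, it merges those classes, and so has no inverse in 𝒪. •

If two distinct primes divided |Δ|, there would be elements of both orders. Choosing j congruent to 1 modulo the first prime and to 0 modulo the second would contradict Claim 3. This proves the lemma. •

## 5. Time-Complexity of Learning with One-Sided Error

We can now state the main theorem.

**Theorem 1:** There is a deterministic algorithm with the following property. Given an alphabet A, rules Ω including a k-edge rule, a set S ⊆ Aⁿ and a string b, it decides whether b ∈ M(S) in time $N^{O(k)}$. If so, it outputs a recipe for b. The constant in the exponent is absolute.

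**Proof:** The sweep has $N^{O(k)}$ steps. So it suffices to treat a string b for which surrounding strings have been found.

Given a congruence ≡ with u ≢ v, call a unary polynomial f *tight* if

- f(u) ≢ f(v), and
- whenever a unary polynomial g satisfies gf(u) ≢ gf(v), each gᵢ is one-to-one on fᵢ(Rᵢ).

The algorithm is as follows.

```
Membership_Algorithm A2
begin
  let Φ contain a fork from Lemma 2(b) for each
    possible value of (g(ū), g(v̄));
  while the congruence generated by Φ does not relate u and v
    1. extend it to a congruence ≡ maximal subject to u ≢ v;
    2. find a tight polynomial f;
    3. if f(b) is not in R, output "no" and halt;
       otherwise find f(b), and add (f(v), f(b)) to Φ;
  find b by Lemma 2(a);
end
```

A negative answer is correct because f preserves R. The pair added in step 3 is a fork. Its members are unrelated, since b̄ = ū. Hence the number of classes falls in every round, and there are at most |C| ≤ qᵏ⁻¹ rounds.

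Step 1 is done greedily, trying each pair of C once. For step 2, start with f the identity. By Lemma 1 we can search for g, a position i, and distinct a,a′ ∈ fᵢ(Rᵢ) such that

$$gf(u)\not\equiv gf(v)\qquad\text{and}\qquad g_i(a)=g_i(a').$$

If these exist, replace f by gf. The sum of the sizes |fᵢ(Rᵢ)| falls, so this happens at most nq times. It remains to implement step 3.

**Claim:** For tight f, we can decide whether f(b) ∈ R, and find it if so, in time $N^{O(k)}$.

**Proof:** Put

$$u'=f(u),\quad v'=f(v),\quad b'=f(b),\quad V_i=f_i(R_i),\quad V=\prod_iV_i,\quad U=R\cap V.$$

As f(R) ⊆ U, the set U projects onto every Vᵢ. Each letter of b occurs at its position in u or v, so b′ ∈ V.

We first retract R onto U. By the maximality of ≡, there is a path from ū to v̄ whose steps either lie in ≡ or are images of {ū′,v̄′} under unary polynomials. Apply f to this path. Its ends become unrelated, so some step does too. Thus there is a unary polynomial g with fg(u′) ≢ fg(v′), and Lemma 1 finds one.

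By tightness, (fg)ᵢ is one-to-one on Vᵢ. It also maps Rᵢ into Vᵢ. Hence $e=(fg)^L$ is the identity on V and maps R onto U.

Let 𝒪 consist of the restrictions to V of the operations e∘ψ, where ψ is a polynomial. It is closed under composition, preserves U and ≡, and contains the variables, the constants in U and the edge rule e∘t. We check the conditions of Lemma 4 for the pair u′,v′.

- An operation that keeps the pair unrelated is a permutation, by tightness. Conversely, a permutation keeps the pair unrelated, since its inverse preserves ≡. This is (A).
- The initial forks in Φ give d(g(u),g(v)) ≡ g(v) for every unary polynomial g. Take g to be f followed by a unary member of 𝒪, and apply e to both sides. This is (B).

Let m be the operation of Lemma 4, formed with e∘t. Let Kᵢ be generated by the maps mᵢ(a,v′ᵢ,·) on Vᵢ, for a ∈ Vᵢ. Test whether every Kᵢ is a solvable group of permutations. If not, Lemma 4 shows that U = {u′,v′}, and we compare b′ with these two strings.

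Otherwise, for x ∈ V put τ(x) = m(x,v′,·), an element of K₁×…×Kₙ. The map λ(x) = τ(e(x)) is letterwise; on letters outside Rᵢ, let λᵢ take the value 1 ∈ Kᵢ. Lemma 3 finds X ⊆ R such that λ(X) generates

$$\Gamma=\langle\lambda(R)\rangle=\langle\tau(x):x\in U\rangle.$$

If b′ ∈ U, then τ(b′) ∈ Γ. Conversely, Γ preserves U and τ(b′)(v′) = m(b′,v′,v′) = b′. Therefore

$$b'\in R\quad\Longleftrightarrow\quad\tau(b')\in\Gamma,$$

and the right-hand side is a membership test in a permutation group.

Finally, the formula for m gives a short recipe for each generator λ(x), x ∈ X. A straight-line program for τ(b′) becomes a recipe when inverses are replaced by (L−1)-th powers. Applying it to v′ finds b′. •

This completes the proof of the theorem. •

We name a concept by a set of strings that generates it. By Theorem 1, such a name can be evaluated on any string in polynomial time. As in [Natarajan, 1989], EXAMPLE returns positive examples of the target concept, drawn from an unknown distribution, and h is the error parameter.

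**Theorem 2:** One algorithm, given h and rules Ω including a k-edge rule, learns F(Ω) with one-sided error in time $(N_0h)^{O(k)}$, where N₀ is the size of the tables. Its output is a concept contained in the target, and with probability at least 1−1/h its error is at most 1/h. The output can be evaluated in time $N_0^{O(k)}$.

**Proof:** Let D be the bound on the dimension in Proposition 1.

```
Learning_Algorithm A3
Input: Ω, h
begin
  S := the empty set;
  repeat ceiling(h(D ln 2 + ln h)) times
    call EXAMPLE, obtaining x;
    if x is not in M(S), add it to S;
  output S;
end
```

The output names the least concept containing the examples, which is a subset of the target. By Proposition 1, |S| ≤ ℓ throughout, so Theorem 1 gives both time bounds.

The error is bounded as in [Natarajan, 1989]. A fixed subconcept with error above 1/h contains s independent examples with probability at most exp(−s/h). Summing over at most $2^D$ concepts gives at most 1/h. •

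For families with fixed tables, the number of examples thus determines the time needed, up to an absolute power.

**Theorem 3:** Fix a finite alphabet and finitely many operations on it, used at every position and every length n. The resulting family is polynomial-time learnable with one-sided error, using names that can be evaluated in polynomial time, if and only if it has polynomial dimension. If its dimension is O(nʲ) for an integer j ≥ 1, then time $O((nh)^{cj})$ suffices, where c is absolute.

**Proof:** (If) By [Berman et al., 2010], the dimension is at least a constant multiple of nᵏ for large n, unless some composition of the operations is a k-edge rule. So a (j+1)-edge rule is available. Add it to Ω and apply Theorem 2.

(Only if) This is the lower bound in Theorem 2 of [Natarajan, 1989], after coding letters in binary. •

The dependence of the exponent on k in Theorem 1 is optimal under a standard assumption.

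**Proposition 2:** Under the Exponential Time Hypothesis, the time bound in Theorem 1 cannot be replaced by $c(k)N^{o(k)}$ for any computable function c.

**Proof:** Let A = {0,1} and k ≥ 3. Take the k-ary rule that returns 1 when at most one argument is 0. With a dummy first argument, it is a k-edge rule. Represent given subsets of {1,…,n} as the zero sets of the strings in S.

Suppose some k−1 positions meet all these subsets. Of any k strings having a zero in those positions, two share one. So the rule preserves this property, and 1ⁿ ∉ M(S).

Otherwise, each set of at most k−1 positions carries only ones in some member of S. The same holds in M(S) for every larger set, by induction: apply the rule to strings for k subsets, each omitting a different position. So 1ⁿ ∈ M(S).

Thus membership decides Hitting Set with parameter k−1, and the lower bound of [Chen et al., 2006] applies. •

## 6. Learning Functions

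Theorem 6 of [Natarajan, 1989] learns a family of functions in polynomial time if it has polynomial dimension and a polynomial-time *ordering*. An ordering is a procedure that names a member of the family consistent with given examples. Theorem 1 supplies such procedures.

**Defn:** Given operations on A, a *term function* is a function Aʳ → A obtained by composing them and the variables.

**Theorem 4:** (a) Given operations on A that include a k-edge operation, and examples of a function Aʳ → A, we can decide whether a consistent term function exists and, if so, name one. The time for this, and for evaluating the named function, is the input size to the power O(k).

(b) Suppose the graph of a partial function from strings of length n to strings of length n′ is a concept, for given rules including a k-edge rule. Then the function can be learned and evaluated within the bounds of Theorem 2, by a hypothesis that may abstain but never returns a wrong value.

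**Proof:** (a) Write the arguments of the examples as the rows of a matrix. Let S be its columns and b the column of values. A consistent term function exists exactly when b ∈ M(S). A recipe for b describes one composition of the operations. To evaluate it at a new argument, run the recipe on a new row.

(b) Algorithm A₃ outputs a subset of the graph. On input x, determine the value one letter at a time, by membership tests with the later output positions deleted. Abstain if a position admits no letter. •

Taking all qʳ arguments as examples in (a) decides whether a given table is a composition of other given tables. This problem is EXPTIME-complete in general [Kozik, 2008]. For each k, it is therefore in P, over arbitrary alphabets, as soon as one of the other tables is a k-edge operation.

## 7. Finite Learnability

We now consider an arbitrary family F of functions from X to Y. As in [Natarajan, 1989], the learner must output a member of F. We allow it to choose its output at random from a countable set, and we restrict attention to countably supported distributions. The family is *finitely learnable* if the expected error tends to zero with the number of examples, uniformly over targets and distributions.

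Natarajan conjectured that a bound on shattered sets is necessary and sufficient. This is false [Daniely & Shalev-Shwartz, 2014], even for learners that may leave F [Brukhim et al., 2022]. Moreover, [Asilis et al., 2025], building on [Ben-David et al., 2019], found set-theoretic obstacles to any characterization. We show that below cardinality $\aleph_\omega$ there is one, in terms of an approximate version of Natarajan's signatures.

**Defn:** An *array* is a finite nonempty matrix of examples, each row of which is consistent with some member of F. A *γ-signature* of the array is a choice of some columns and one example for each, such that

(a) at least one row matches the choice;

(b) some g ∈ F errs on at most a fraction γ of all the entries in the matching rows.

Let $s_F(\gamma)$ be the least s such that every array has a γ-signature with at most s columns.

**Theorem 5:** If $|X\times Y|<\aleph_\omega$, then F is finitely learnable if and only if $s_F(\gamma)$ is finite for all γ > 0. This equivalence holds for all families of functions on the reals if and only if $2^{\aleph_0}<\aleph_\omega$.

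The proof combines the deletion process of recursive teaching [Zilles et al., 2011], the leave-one-out argument of [Haussler et al., 1994], and the well-ordering argument of [Ben-David et al., 2019].

**Proof:** (Only if) Suppose s examples give expected error at most γ. Choose a random row of an array, and run the learner on its entries in s independent random columns. Conditioned on the columns, the entries and the output, the row is uniform among the matching rows. Some outcome has conditional error at most γ, and yields a γ-signature.

(If) Let Z = X×Y have cardinality at most ℵⱼ, with j finite, and put $s=s_F(\gamma)$. Consider the following game. An adversary chooses a consistent row of r examples, and a uniformly random column is hidden. The player sees which column is hidden and the other entries. It names g ∈ F, and loses if g errs on the hidden entry.

Suppose first that the row is uniform in a known array. Take a signature with at most s columns, delete the matching rows, and repeat until no rows remain. The player uses the first signature that avoids the hidden column and matches the visible entries. Except with probability s/r, this is the signature that deleted the actual row. The probability of losing is thus at most γ + s/r.

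On a finite subset of Z the game is finite, and arrays represent all rational mixed strategies of the adversary. By the minimax theorem, one randomized strategy achieves the same bound against every row from that subset.

Now identify g with the set of examples it satisfies, and let F̄ be the closure of F in $\{0,1\}^Z$. Strategies assigning a Radon probability measure on F̄ to each view form a compact space. The bound for each row is a closed condition. Hence one such strategy works for all rows.

We must return from F̄ to F. There is a map E from sets of at most j+1 examples to finite sets, such that every finite B ⊆ Z lies in E(B′) for some B′ ⊆ B. For j = 0, use the initial segment ending at the largest element of B. For j > 0, well-order Z in type at most ωⱼ, keep the largest element, and apply induction to its predecessors.

Given a view, take the union of E(B′) over all sets B′ of at most j+1 visible examples. Draw a member of F̄ from the strategy. On this finite union it agrees with a member of F, and we output a fixed such member for each pattern. The hidden entry lies outside the union for at most j+1 columns.

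A learner with r−1 independent examples can simulate this player by choosing the hidden column itself. By symmetry, its expected error is at most

$$\gamma+\frac{s_F(\gamma)+j+1}{r}.$$

Finally, suppose $2^{\aleph_0}\ge\aleph_\omega$. We adapt the example of [Ben-David et al., 2019; Asilis et al., 2025]. For each finite set B of reals, let $f_B$ be zero on B, and equal elsewhere to a nonzero real that names B. Any nonzero label identifies its function, and an array with only zero labels is satisfied by one function. So $s_F(\gamma)\le1$.

Given a learner using r examples, attach to each zero-labelled sample a finite set that contains the output's zero set with probability at least 1/2. Attach to each set of 2r−1 reals the union of the sets for the samples drawn from it.

By [Kuratowski, 1951], for any map from the (2r−1)-subsets of a set of size at least $\aleph_{2r-1}$ to its finite subsets, there are 2r points none of which lies in the image of the others. Let B be such a set, with target $f_B$ and the uniform distribution on B. With probability at least 1/2, the output errs at every unseen point of B. Its expected error is at least 1/4, so F is not finitely learnable. •

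## 8. References

[1] Asilis, J., Devic, S., Dughmi, S., Sharan, V., and Teng, S.-H. (2025). Proper Learnability and the Role of Unlabeled Data. *Proceedings of Algorithmic Learning Theory.*

[2] Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A., and Yehudayoff, A. (2019). Learnability Can Be Undecidable. *Nature Machine Intelligence*, 1.

[3] Berman, J., Idziak, P., Marković, P., McKenzie, R., Valeriote, M., and Willard, R. (2010). Varieties with Few Subalgebras of Powers. *Transactions of the AMS*, 362.

[4] Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. (2022). A Characterization of Multiclass Learnability. *Proceedings of the Symposium on Foundations of Computer Science.*

[5] Bulatov, A., Chen, H., and Dalmau, V. (2007). Learning Intersection-Closed Classes with Signatures. *Theoretical Computer Science*, 382.

[6] Bulatov, A., Mayr, P., and Szendrei, Á. (2019). The Subpower Membership Problem for Finite Algebras with Cube Terms. *Logical Methods in Computer Science*, 15(1).

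[7] Chen, J., Huang, X., Kanj, I., and Xia, G. (2006). Strong Computational Lower Bounds via Parameterized Complexity. *Journal of Computer and System Sciences*, 72.

[8] Dalmau, V., and Jeavons, P. (2003). Learnability of Quantified Formulas. *Theoretical Computer Science*, 306.

[9] Daniely, A., and Shalev-Shwartz, S. (2014). Optimal Learners for Multiclass Problems. *Proceedings of the Conference on Learning Theory.*

[10] Fioravanti, S., Kompatscher, M., and Rossi, B. (2026). Clonoids over Vector Spaces. arXiv:2602.04034.

[11] Furst, M., Hopcroft, J., and Luks, E. (1980). Polynomial-Time Algorithms for Permutation Groups. *Proceedings of the Symposium on Foundations of Computer Science.*

[12] Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting {0,1}-Functions on Randomly Drawn Points. *Information and Computation*, 115.

[13] Hobby, D., and McKenzie, R. (1988). *The Structure of Finite Algebras.* American Mathematical Society.

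[14] Idziak, P., Marković, P., McKenzie, R., Valeriote, M., and Willard, R. (2010). Tractability and Learnability Arising from Algebras with Few Subpowers. *SIAM Journal on Computing*, 39.

[15] Kearnes, K., and Kiss, E. (1999). Finite Algebras of Finite Complexity. *Discrete Mathematics*, 207.

[16] Kompatscher, M. (2024). The Subpower Membership Problem of 2-Nilpotent Algebras. *Proceedings of STACS.* arXiv:2309.16549.

[17] Kozik, M. (2008). A Finite Set of Functions with an EXPTIME-Complete Composition Problem. *Theoretical Computer Science*, 407.

[18] Kuratowski, K. (1951). Sur une caractérisation des alephs. *Fundamenta Mathematicae*, 38.

[19] Luks, E. (1993). Permutation Groups and Polynomial-Time Computation. In *Groups and Computation*, DIMACS Series, 11.

[20] Mayr, P. (2012). The Subpower Membership Problem for Mal'cev Algebras. *International Journal of Algebra and Computation*, 22(7).

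[21] Natarajan, B.K. (1989). Some Results on Learning. Technical Report CMU-RI-TR-89-6, Carnegie Mellon University.

[22] Seidl, H. (1990). Deciding Equivalence of Finite Tree Automata. *SIAM Journal on Computing*, 19.

[23] Seress, Á. (2003). *Permutation Group Algorithms.* Cambridge University Press.

[24] Willard, R. (2007). Four Unsolved Problems in Congruence Permutable Varieties. Lecture at the Conference on Order, Algebra, and Logics, Nashville.

[25] Wynne, P. (2026). Structure and Complexity of 2-Nilpotent Mal'cev Algebras. arXiv:2608.18917.

[26] Zilles, S., Lange, S., Holte, R., and Zinkevich, M. (2011). Models of Cooperative Teaching and Learning. *Journal of Machine Learning Research*, 12.
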